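# The number of bins needed for fair classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Menon and Williamson showed that two class-probabilities, one for the target and one for the sensitive feature, suffice to solve every cost-sensitive fair classification problem. We determine how far this summary of an instance can be compressed. First, for every distribution, one partition into $O(1/\epsilon)$ bins preserves all accuracy-fairness tradeoffs to within $\epsilon$, with no relaxation of the fairness level. Second, this is optimal, even if fairness is required to be perfect and only the misclassification cost varies. With $K$ groups, the sharp order is $\epsilon^{-K/2}$. Third, binning the two class-probabilities separately requires $\Theta(1/\epsilon^2)$ bins. The upper bound comes from a general result on statistical experiments: any $d+1$ distributions can be reconstructed from a common $k$-valued statistic, exactly up to a shared contamination of mass $O(k^{-2/d})$.

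## 1 Introduction

Suppose an agency assigns each loan applicant one of $k$ grades, and lenders act on the grade alone. Lenders differ in the cost they attach to a default, and in the fairness constraint they must obey. How many grades are needed for every lender to do nearly as well as with the applicant's full record?

Menon and Williamson (2017) identified what the agency should report if precision is free. For demographic parity, the Bayes-optimal fair classifier thresholds a linear combination of the class-probabilities $\eta$ and $\bar\eta$ of the target and sensitive features. One can thus estimate these functions separately, and serve any cost and fairness level without retraining. This leaves open whether a much smaller summary would do.

We answer this question up to constant factors, with contributions **C1**–**C3**.

- **C1:** We construct one binning that preserves every frontier, for any bounded loss and any number of actions, without weakening the fairness constraint (Propositions 1 and 2, Corollary 3). It uses the square root of the number of bins in a uniform grid of mesh $\epsilon$.
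- **C2:** We prove a matching lower bound that uses only perfectly fair binary classifiers (Proposition 4). Each independent parity constraint multiplies the number of bins by $\epsilon^{-1/2}$.
- **C3:** We show that the saving is lost if $\eta$ and $\bar\eta$ are binned separately, however their bins are chosen (Proposition 6).

For two groups, the pair $(\eta,\bar\eta)$ can therefore be stored in $\log_2(1/\epsilon)+O(1)$ bits. This is what it takes to write just one of them to accuracy $\epsilon$. Table 1 collects the rates.

| Setting | Worst-case number of bins |
|---|---|
| Sensitive feature is an input | $\Theta(\epsilon^{-1/2})$ |
| Demographic parity or equality of opportunity, two groups | $\Theta(\epsilon^{-1})$ |
| Demographic parity or equality of opportunity, $K$ groups | $\Theta(\epsilon^{-K/2})$ |
| Equalised odds, $K$ groups | $\Theta(\epsilon^{-(2K-1)/2})$ |
| Demographic parity, two groups, $\eta$ and $\bar\eta$ binned separately | $\Theta(\epsilon^{-2})$ |

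*Table 1: Bins needed for excess risk $\epsilon$. Constants depend only on $K$.*

## 2 Background and notation

### 2.1 Fairness-aware classification

Let $X\in\mathcal X$ be an instance, $Y\in\{0,1\}$ a target feature, and $\bar Y\in\{0,\dots,K-1\}$ a sensitive feature. We assume that every value of $(Y,\bar Y)$ has positive probability. Write $\eta(x)=\mathbb P(Y=1\mid X=x)$ and, when $K=2$, $\bar\eta(x)=\mathbb P(\bar Y=1\mid X=x)$.

A randomised classifier $f\colon\mathcal X\to[0,1]$ has cost-sensitive risk
$$\mathrm{CS}(f;c)=(1-c)\,\mathbb P(Y=1)+\mathbb E[(c-\eta(X))f(X)].\tag{1}$$

A fairness criterion compares the behaviour of $f$ on the *group-conditional distributions* in Table 2. The last two criteria there are due to Hardt et al. (2016). A classifier is *perfectly fair* if its acceptance rates under these distributions do not depend on the group $s$.

| Criterion | Group-conditional distributions | Dimension $d$ |
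|---|---|---|
| Demographic parity | $X$ given $\bar Y=s$ | $K$ |
| Equality of opportunity | $X$ given $\bar Y=s,\ Y=1$ | $K$ |
| Equalised odds | $X$ given $\bar Y=s,\ Y=y$ | $2K-1$ |

*Table 2: Together with the two laws of $X$ given $Y$, these distributions span a space of dimension at most $d+1$. Perfect fairness consists of $d-1$ linear constraints.*

For $K=2$, Menon and Williamson express approximate fairness as
$$\tau\le(1-\bar c)\,\mathrm{FNR}(f)+\bar c\,\mathrm{FPR}(f)\le1-\tau,\tag{2}$$
where the error rates are those of $f$ as a predictor of $\bar Y$, and $\tau\in[0,1/2]$. This covers the symmetrised mean difference and disparate impact. Their *fairness frontier* is the least excess risk subject to (2), as a function of $\tau$. For demographic parity, their optimal classifiers threshold a score of the form
$$\eta(x)-c-\lambda\cdot(\bar\eta(x)-c'),\tag{3}$$
where $c'$ is a reparametrisation of $\bar c$.

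We write $[\![\cdot]\!]$ for an indicator. The symbol $C_d$ denotes a constant that depends only on $d$ and may change between occurrences.

### 2.2 Existing work on fairness frontiers

The form (3) has been extended to composite criteria, including equalised odds, by Chen et al. (2024). Hou and Zhang (2024) give minimax rates for learning such rules. Wang et al. (2023) describe the frontier through Blackwell's comparison of experiments.

Binning appears in this literature as a computational device. Hsu et al. (2022) optimise over binned scores. Kozdoba et al. (2024) control the size of fair representations by rounding class-probabilities to a net. We do not know of earlier matching bounds on the number of bins.

## 3 Binning and its distortion

### 3.1 General fairness-aware problems

Our upper bound applies to more than binary decisions. Fix a criterion from Table 2. A *fairness-aware problem* consists of a finite action set $\mathcal A$, a loss $\ell\colon\mathcal A\times\{0,1\}\to[0,1]$, and a constraint.

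A *rule* maps each instance to a distribution on $\mathcal A$. Its *rates* are the laws of its action under the group-conditional distributions. The constraint asks that the rates lie in a given convex set. We require this set to contain the rates of every rule that ignores the instance. When $|\mathcal A|=2$, it is enough that it contains the rates of a fair coin.

**Example 1.** Minimising (1) subject to (2) is such a problem, for every $c,\bar c,\tau$.

**Example 2.** So is choosing among many interest rates, subject to a bound on the total variation distance between the offers made to different groups. The bound may be zero.

### 3.2 The distortion of a binning

A *$k$-binning* is a measurable map $q\colon\mathcal X\to\{1,\dots,k\}$. For a given problem, let $R^*$ be the infimum of the risk over rules that satisfy the constraint. Let $R_q^*$ be the same infimum over rules that depend only on $q(x)$. The *distortion* of $q$ is
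$$\operatorname{dist}(q)=\sup\,(R_q^*-R^*),$$
where the supremum is over all fairness-aware problems for the chosen criterion.

> **Problem 1.** Given the distribution of $(X,Y,\bar Y)$ and a budget $k$, find a $k$-binning of least distortion.

We make two remarks. First, $q$ is chosen before the problem. If the problem is known in advance and has a deterministic binary solution, two bins suffice.

Second, $R_q^*$ and $R^*$ involve the same constraint. This matters because $\lambda$ in (3) has no distribution-free bound, so a small rounding error in $\bar\eta$ can have a large effect.

## 4 One binning for every frontier

We first find a partition that loses little for all convex functions at once. We then convert it into an exact statement about distributions.

### 4.1 A partition for all convex functions

Let $\mathcal C_d$ be the set of convex, 1-Lipschitz functions on $\mathbb R^d$. For a probability measure $\mu$ on $[0,1]^d$ and a finite partition $\Pi$, define the Jensen gap
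$$\operatorname{Gap}(\varphi,\Pi)=\int\varphi\,d\mu-\sum_{B\in\Pi}\mu(B)\,\varphi(z_B),$$
where $z_B$ is the barycentre of $\mu$ on $B$. Null cells contribute zero.

**Proposition 1.** *Pick any $d,k\ge1$ and any probability measure $\mu$ on $[0,1]^d$. There is a Borel partition $\Pi$ with at most $k$ cells such that*
$$\sup_{\varphi\in\mathcal C_d}\operatorname{Gap}(\varphi,\Pi)\le C_d\,k^{-2/d}.$$

The partition has to adapt to $\mu$. Any partition fixed in advance has a cell of diameter $\Omega(k^{-1/d})$, and placing $\mu$ on two distant points of that cell gives a gap of this order.

For $d\ge3$, the proof merges random pairs of cells and controls all convex functions through their metric entropy. That argument loses a logarithm when $d=2$, which is the case of the pair $(\eta,\bar\eta)$. There we instead take a majority vote among quadtrees.

### 4.2 Exact reconstruction from the bins

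**Proposition 2.** *Let $\mathcal P$ be a family of probability measures on a measurable space $\mathcal X$, whose linear span has dimension at most $d+1$. For every $k\ge1$, there are a $k$-binning $q$, probability measures $\kappa_1,\dots,\kappa_k,U$ on $\mathcal X$, and $\epsilon\in[0,1]$ with $\epsilon\le C_dk^{-2/d}$, such that*
$$\sum_{j=1}^kP(q=j)\,\kappa_j=(1-\epsilon)P+\epsilon U\qquad\text{for all }P\in\mathcal P.\tag{4}$$

Given only the bin $j$ of an instance, we may draw a synthetic instance from $\kappa_j$. By (4), its law is the true one, apart from a contamination that is *the same for every group*. Such a contamination cannot create a disparity.

**Corollary 3.** *Pick any criterion in Table 2, any distribution, and any $k\ge1$. There is a $k$-binning with $\operatorname{dist}(q)\le C_dk^{-2/d}$.*

Two points are worth noting. First, the constant depends on neither the group proportions, the overlap between groups, nor the number of actions.

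Second, $q$ depends on $x$ only through the relative densities of the measures in $\mathcal P$. For demographic parity with two groups, it is a function of $(\eta(x),\bar\eta(x))$.

### 4.3 Relation to existing work

For a single convex function, the rate $k^{-2/d}$ follows from the polytope approximation of Dudley (1974). The closest result to Proposition 2 that we know is due to Kartowsky and Tal (2019). They merge the outputs of a channel with $d+1$ inputs into $k$ symbols, while losing $O(k^{-2/d})$ of the mutual information for a given input law.

In those results, the partition is fitted to one functional. Proposition 2 achieves the same rate for all bounded decision problems simultaneously, that is, in the deficiency of Le Cam (1964). For $d\ge2$, the best earlier bound we know in this sense is the $O(k^{-1/d})$ obtained from a net.

Several ingredients are borrowed:

- Merging light pairs follows Kartowsky and Tal, and the pigeonhole argument that finds a pair is Dudley's.
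- Choosing pairs that are good against many tests recalls spanning trees of low crossing number (Chazelle and Welzl, 1989; Har-Peled, 2009).
- Adaptive dyadic splitting goes back to Birman and Solomyak (1967).
- Passing from convex functions to a randomised map is the duality of Blackwell (1953) and Le Cam (1964).

Zonotope approximation (Matoušek, 1996) addresses a related question for binary decisions. It allows points to be reweighted, and so does not yield a binning.

## 5 A matching lower bound

### 5.1 Perfect fairness already needs every bin

One might expect the rate in Corollary 3 to reflect the breadth of the problems it covers. In fact, a one-parameter family of binary problems forces it.

**Proposition 4.** *Pick any criterion in Table 2 and any $K\ge2$. There are a distribution and a constant $a>0$ with the following property. For every $k$ and every $k$-binning $q$, possibly randomised, there is a cost $c\in[1/4,3/4]$ for which minimising $\mathrm{CS}(f;c)$ under perfect fairness has*
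$$R_q^*-R^*\ge a\,k^{-2/d}.$$

With Corollary 3, this shows that the worst-case value of Problem 1 is $\Theta(k^{-2/d})$.

The mechanism is as follows. Without fairness, changing $c$ moves the decision boundary parallel to itself, so the bins only need to be thin in one direction. With fairness, the multiplier $\lambda$ changes with $c$, and the boundary tilts. We construct a distribution for which the boundary passes through the same region $d$ times, in linearly independent directions. Bins in that region must be thin in all of them.

### 5.2 Special case: the sensitive feature is an input

**Corollary 5.** *Pick any criterion in Table 2. Among distributions for which $\bar Y$ is a function of $X$, the worst-case value of Problem 1 is $\Theta(k^{-2})$, with constants depending only on $K$.*

Thus, fairness changes the exponent only when group membership is uncertain given the instance.

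### 5.3 Relation to existing work

Tal (2017) proves a lower bound of order $k^{-2/d}$ for the loss of mutual information, and our last step is the same kind of volume argument. Mutual information is curved in every direction, whereas a classification problem tests only one hyperplane. The new step is to make the optimal fair classifiers supply all $d$ directions.

Divol and Gaucher (2024) observed that optimal fair decision sets need not be nested in $c$ when the sensitive feature is unavailable. Proposition 4 gives the worst-case cost of this phenomenon in bins.

## 6 Binning the class-probabilities separately

The plugin approach of Menon and Williamson keeps the models for $\eta$ and $\bar\eta$ apart until the final decision. It is natural to compress them apart too, with a binning of the form
$$q(x)=\big(q_1(\eta(x)),\,q_2(\bar\eta(x))\big).$$
We allow $q_1$ and $q_2$ to be designed from the joint distribution, and their cells need not be intervals.

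**Proposition 6.** *Consider demographic parity with $K=2$ and two actions, and pick any $k\ge1$.*

*(a) For every distribution, there are $k$-valued maps $q_1,q_2$ such that $R_q^*-R^*\le C/k$ for all problems, where $C$ is an absolute constant.*

*(b) There is a distribution such that, for $c=1/2$ and perfect fairness,*
$$R_q^*-R^*\ge\frac1{3840\,k}$$
*whenever one of $q_1,q_2$ takes at most $k$ values. This holds even if the other is the identity.*

Each model alone thus needs as many levels, up to a constant, as the best joint binning needs in total. The obstruction is that the optimal classifier compares two nearby numbers, whose distance may be at any scale. This is akin to the one-way communication lower bound for the greater-than function (Miltersen et al., 1998), although our proof is a direct count.

## 7 Conclusion and future work

We determined, up to constants, how many bins are needed to retain all accuracy-fairness tradeoffs. Each parity constraint adds $\frac12\log_2(1/\epsilon)$ bits when group membership is uncertain. Attaining this rate requires combining the class-probabilities before they are rounded.

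Our constructions assume a known distribution, and we have not optimised their constants or running time. It would be useful to learn the bins efficiently from a sample, and to find the right dependence on $K$ when the number of groups grows.

# Appendix

## A Proofs of results in main body

### Proof of Proposition 1

The trivial partition has gap at most $\sqrt d$. We may therefore assume that $k$ exceeds any fixed constant depending on $d$.

**Case $d=1$.** Let $n=\lfloor k/4\rfloor$. Cut $[0,1]$ at the points $i/n$, $0\le i\le n$, and at the $i/n$-quantiles of $\mu$, $0<i<n$. Make each cut point a cell of its own. There are at most $4n$ cells.

Each remaining open interval has length and mass at most $1/n$. It contributes at most $n^{-2}$ times the increase of $\varphi'$ across it. The total is at most $2/n^2$.

**Case $d=2$.** After rescaling, assume $\mu$ is supported in $[0,1)^2$. By mollification, it suffices to treat smooth $\varphi\in\mathcal C_2$.

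A *tree* is a finite set $T$ of half-open dyadic subsquares of $[0,1)^2$ that contains the parent of each of its non-root members. Splitting every member of $T$ into four gives a partition $\Pi_T$ with $3|T|+1$ cells.

Fix $s\in(0,1]$. By Lemma 8, each smooth $\varphi\in\mathcal C_2$ has a tree with $|T|\le384/s$ and gap at most $3s/2$. There are finitely many trees of this size, and the gap is linear in $\varphi$. Lemma 7 thus gives a random tree $T$, whose law does not depend on $\varphi$, with
$$|T|\le384/s,\qquad\mathbb E\operatorname{Gap}(\varphi,\Pi_T)\le3s/2\quad\text{for all smooth }\varphi\in\mathcal C_2.$$

For a dyadic square $Q$, the gain from splitting it is
$$g_\varphi(Q)=\sum_{Q'\text{ child of }Q}\mu(Q')\varphi(z_{Q'})-\mu(Q)\varphi(z_Q)\ge0.$$
The gap of the full tree of depth $n$ tends to zero as $n\to\infty$. Telescoping therefore gives
$$\operatorname{Gap}(\varphi,\Pi_T)=\sum_{Q\notin T}g_\varphi(Q).$$

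Now let $T^*=\{Q:\mathbb P(Q\in T)\ge1/2\}$. This is a tree, and $|T^*|\le2\,\mathbb E|T|\le768/s$. Every $Q\notin T^*$ has $\mathbb P(Q\notin T)>1/2$, so
$$\operatorname{Gap}(\varphi,\Pi_{T^*})\le2\sum_Q\mathbb P(Q\notin T)\,g_\varphi(Q)\le3s.$$
Taking $s=2304/(k-1)$ finishes this case.

**Case $d\ge3$.** Start from a finite grid whose cells have diameter at most $k^{-2/d}$. Its gap is at most $k^{-2/d}$. Attach all null cells to a cell of positive mass.

Apply Lemma 9 repeatedly until at most $k$ cells remain. A round that starts with $n>k$ cells adds at most $C_dn^{-2/d}$ to every gap, and leaves at most $15n/16$ cells. The additions are bounded by a geometric series with sum $C_dk^{-2/d}$. ∎

### Proof of Proposition 2

Let $V$ be the span of $\mathcal P$, with norm $\|v\|=|v|(\mathcal X)$. The claim is trivial if $\dim V=1$, and is stronger for smaller $d$. So assume $\dim V=D=d+1\ge2$. Since $\epsilon=1$ is always possible, we may also assume that $k$ is large in terms of $d$.

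**Step 1: the bins.** By Auerbach's lemma, $V$ has a basis $v_1,\dots,v_D$ of unit vectors whose coordinate functionals $\alpha_i$ have norm one. Set
$$\mu=\frac1D\sum_i|v_i|,\qquad z=\frac1D\Big(\frac{dv_i}{d\mu}\Big)_{i\le D},$$
choosing the densities so that $\|z\|_1=1$ everywhere. Write $\mathbf v(B)=(v_i(B))_i=D\int_Bz\,d\mu$.

Split $\mathcal X$ into at most $2^D$ pieces according to the signs of the coordinates of $z$, counting zero as positive. On each piece, $z$ is an affine function of $(|z_1|,\dots,|z_d|)\in[0,1]^d$. This function is $2\sqrt d$-Lipschitz from $\ell_2$ to $\ell_1$.

Apply Proposition 1 on each piece, with $\lfloor k/2^D\rfloor$ cells. We obtain at most $k$ bins $B_j$ such that
$$\int\varphi(z)\,d\mu-\sum_j\mu(B_j)\varphi(z_{B_j})\le\gamma:=C_dk^{-2/d}\tag{5}$$
for every convex $\varphi\colon\mathbb R^D\to\mathbb R$ that is 1-Lipschitz for $\ell_1$. Here $z_B$ is the $\mu$-mean of $z$ on $B$.

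**Step 2: approximate reconstruction.** Up to a null set, partition $\mathcal X$ into finitely many sets $E_l$ of positive $\mu$-mass, on each of which $z$ varies by at most $\gamma$ in $\ell_1$. The minimax theorem for bilinear games gives
$$\min_p\sum_l\Big\|\mathbf v(E_l)-\sum_jp_{jl}\mathbf v(B_j)\Big\|_1=\max_{w_l\in[-1,1]^D}\Big[\sum_l\langle w_l,\mathbf v(E_l)\rangle-\sum_j\max_l\langle w_l,\mathbf v(B_j)\rangle\Big],$$
where $p$ ranges over row-stochastic matrices. The right side is at most $D\gamma$, by (5) applied to the positively homogeneous function $\varphi=\max_l\langle w_l,\cdot\rangle$.

For a minimising $p$, define
$$\kappa_j^0=\sum_lp_{jl}\,\mu(\cdot\mid E_l),\qquad Tv=\sum_jv(B_j)\kappa_j^0,\qquad e_i=v_i-Tv_i.$$
Replacing each $v_i$ by $\sum_lv_i(E_l)\mu(\cdot\mid E_l)$ incurs a total error, summed over $i$, of
$$D\sum_l\int_{E_l}\|z-z_{E_l}\|_1\,d\mu\le D\gamma.$$
By the triangle inequality, $\sum_i\|e_i\|\le\delta:=2D\gamma$. Also, $e_i(\mathcal X)=0$. As $k$ is large, $\delta\le1/2$.

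**Step 3: exact reconstruction.** For $v\in V$, we have $v-Tv=\sum_i\alpha_i(v)e_i$. Hence $\|v-Tv\|\le\|v\|/2$, and
$$\sum_j|v(B_j)|\ge\|Tv\|\ge\|v\|/2.$$
So $\alpha_i(v)$ is a linear functional of the vector $(v(B_j))_j\in\ell_1^k$, of norm at most 2. By the Hahn–Banach theorem, there are $h_{ij}\in[-2,2]$ with $\alpha_i(v)=\sum_jh_{ij}v(B_j)$ for all $v\in V$.

Let $\epsilon=2\delta$, and choose a probability measure $U$ with $\epsilon U\ge2\sum_i|e_i|$. Define
$$\kappa_j=(1-\epsilon)\Big(\kappa_j^0+\sum_ih_{ij}e_i\Big)+\epsilon U.$$
This measure is nonnegative and has mass one. For $P\in\mathcal P$,
$$\sum_jP(B_j)\kappa_j=(1-\epsilon)\Big(TP+\sum_i\alpha_i(P)e_i\Big)+\epsilon U=(1-\epsilon)P+\epsilon U.\qquad∎$$

### Proof of Corollary 3

Apply Proposition 2 to the group-conditional distributions and the two laws of $X$ given $Y$. Given a feasible rule $f$, let $g(x)=\int f\,d\kappa_{q(x)}$, and let $u=\int f\,dU$ be a constant rule.

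By (4), $g$ has the same risk and rates as $(1-\epsilon)f+\epsilon u$. If all constant rules are feasible, then $g$ is feasible by convexity. Its risk exceeds that of $f$ by at most $\epsilon$.

With two actions, identify rules with acceptance probabilities and use
$$g'=\frac{g+\epsilon(1-u)}{1+\epsilon}\in[0,1].$$
This has the same risk and rates as $(1-\epsilon')f+\epsilon'/2$, where $\epsilon'=2\epsilon/(1+\epsilon)$. It is therefore feasible, and its risk exceeds that of $f$ by at most $2\epsilon$. ∎

### Proof of Proposition 4

Let $m=d-1$. Instances are pairs $X=(h,b)\in[0,1]\times[-1,1]^m$. We first prescribe a family of decision boundaries, and then choose a distribution that makes them optimal.

**Step 1: the boundaries.** For $i=0,\dots,m$, set
$$\alpha_i=\frac i{8m},\qquad r=\frac1{32m},\qquad I_i=\big[\tfrac12+\alpha_i-r,\ \tfrac12+\alpha_i+r\big].$$
These intervals are disjoint and lie in $(1/4,3/4)$.

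Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. Define $\lambda\colon[0,1]\to\mathbb R^m$ to be zero on $I_0$ and outside $(1/4,3/4)$, and to be $-\alpha_ie_i$ on $I_i$ for $i\ge1$. Interpolate linearly on the remaining intervals. Then $\lambda$ is Lipschitz and $\|\lambda(u)\|_1\le1/8$. In particular, $u+\langle\lambda(u),b\rangle\in[0,1]$ for all $u$ and $b$. Put
$$s_u(h,b)=h-u-\langle\lambda(u),b\rangle,\qquad f_u=[\![s_u>0]\!].$$

**Step 2: the law of $X$.** We mix two components, each with $\mathbb Eb=0$.

In the first, $(h,b)$ is uniform on $[0,1]\times[-1,1]^m$. Under this component,
$$\mathbb E[bf_u]=\mathbb E\big[b\,(1-u-\langle\lambda(u),b\rangle)\big]=-\lambda(u)/3.$$

For the second, fix $\rho\in(0,1]$ so that every $\rho\lambda_i$ is $\frac12$-Lipschitz. The maps $u\mapsto u\pm\rho\lambda_i(u)$ are then increasing bijections of $[0,1]$. Draw $i\in\{1,\dots,m\}$ and $\sigma\in\{\pm1\}$ uniformly. Draw $W\in[0,1]$ with distribution function $u-\sigma\rho\lambda_i(u)$, and set
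$$b=\sigma\rho e_i,\qquad h=W+\sigma\rho\lambda_i(W).$$
Here $s_u>0$ exactly when $W>u$. Under this component,
$$\mathbb E[bf_u]=\frac1{2m}\sum_{i,\sigma}\sigma\rho e_i\big(1-u+\sigma\rho\lambda_i(u)\big)=\frac{\rho^2}m\lambda(u).$$

Give the first component the weight $\omega\in(0,1)$ that solves $\omega/3=(1-\omega)\rho^2/m$. The mixture then satisfies
$$\mathbb E[bf_u]=0\qquad\text{for all }u\in[0,1].\tag{6}$$

**Step 3: the labels.** Let $\eta=(1+2h)/4\in[1/4,3/4]$. Each criterion compares groups within one or two events. These are the whole space for demographic parity, $\{Y=1\}$ for equality of opportunity, and both $\{Y=1\}$ and $\{Y=0\}$ for equalised odds.

Assign to each such event $E$ its own block of $K-1$ coordinates of $b$. Call them $b^E_1,\dots,b^E_{K-1}$, and let $b_0^E=-\sum_{s\ge1}b_s^E$. Define
$$\mathbb P(E,\ \bar Y=s\mid X)=\frac1K\Big(\mathbb P(E\mid X)+\frac{b_s^E}{4K}\Big).$$
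These numbers are positive, as $\mathbb P(E\mid X)\ge1/4$, and they sum to $\mathbb P(E\mid X)$. For demographic parity, take $Y$ and $\bar Y$ independent given $X$. For equality of opportunity, take $\bar Y$ uniform given $X$ and $Y=0$.

Since $\mathbb Eb=0$, the groups are equally likely within $E$. Their acceptance rates agree exactly when $\mathbb E[b_s^Ef]$ does not depend on $s$. These $K$ quantities sum to zero. Hence $f$ is perfectly fair if and only if $\mathbb E[bf]=0$.

Let $c=(1+2u)/4$. By (1) and (6), every perfectly fair $g$ satisfies
$$\mathrm{CS}(g;c)-\mathrm{CS}(f_u;c)=\tfrac12\mathbb E[(h-u)(f_u-g)]=\tfrac12\mathbb E[s_u(f_u-g)]\ge0.$$
So $f_u$ is optimal. Let $J$ be the bin of $X$, and let $L$ be as in Lemma 10. Part (a) of that lemma gives
$$R_q^*-R^*\ge L(s_u)/2.\tag{7}$$

**Step 4: a region crossed in $d$ directions.** Let $t_0=h$, and $t_i=h+\alpha_ib_i$ for $i\ge1$. For $u\in I_i$, we have $s_u=t_i-u$.

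Let $O$ be the event that $X$ comes from the first component, $|h-1/2|\le r/2$, and $b\in[1-r,1]^m$. It has positive probability. On $O$, we have $|t_i-1/2-\alpha_i|\le r/2+r/8$, so $t_i\in I_i$.

The map $(h,b)\mapsto(t_0,\dots,t_m)$ is linear and invertible, so $t$ has a bounded density given $O$. By Lemma 10(b),
$$\sum_{i=0}^m\int_{I_i}L(s_u)\,du\ge a'k^{-2/d},$$
where $a'>0$ depends only on $d$. The intervals have total length less than one, so $L(s_u)\ge a'k^{-2/d}$ for some $u$. Now apply (7). ∎

### Proof of Corollary 5

For the upper bound, assume $k\ge K$. For each group $s$, apply Proposition 2 with $d=1$ and $\lfloor k/K\rfloor$ bins to the two laws of $X$ given $(Y,\bar Y)=(y,s)$. This gives $q_s$, $\kappa_{s,j}$ and $U_s$. By mixing further with $U_s$, we may use a common $\epsilon=O(K^2/k^2)$.

Bin an instance of group $s$ as $(s,q_s(x))$, and reconstruct from the bin $(s,j)$ using
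$$\frac{\kappa_{s,j}+\epsilon\sum_{s'\ne s}U_{s'}}{1+(K-1)\epsilon}.$$
Then (4) holds for all $2K$ laws, and hence for their mixtures. The contamination is $\frac1K\sum_sU_s$, and its weight is at most $K\epsilon$. Conclude as in Corollary 3.

For the lower bound, let $X=(h,\bar Y)$, where $h$ is uniform on $[0,1]$, $\eta=h$, and $\bar Y$ is independent of $(h,Y)$. The Bayes classifier $[\![h>c]\!]$ is perfectly fair under all three criteria. By (1) and Lemma 10(a), $R_q^*-R^*\ge L(h-c)$. By Lemma 10(b), this averages to $\Omega(k^{-2})$ over $c\in[0,1]$. ∎

### Proof of Proposition 6

**(a)** We may assume that $k\ge36$ is even. Let
$$b=\frac{\bar\eta-\mathbb E\bar\eta}{\mathbb E|\bar\eta-\mathbb E\bar\eta|},\qquad\zeta=\frac b{1+|b|},$$
with $b=0$ if $\bar\eta$ is almost surely constant. Bin $\eta\in[0,1]$ and $\zeta\in[-1,1)$ into $k$ equal intervals each, closed on the left. Then $\sigma=2[\![b\ge0]\!]-1$ is a function of the bin.

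Let $\mu$ be the law of $X$ weighted by $1+|b|$, which has mass at most 2. Given a feasible $f$, let $g$ be its $\mu$-average on each product cell. For $v\in\{1,\eta,b\}$, the function $v/(1+|b|)$ varies by at most $3/k$ on a cell. Since $f-g$ has $\mu$-integral zero on each cell,
$$|\mathbb E[v(f-g)]|\le6/k.$$

Set $\beta=\mathbb E[b(f-g)]$, $\alpha=\mathbb E[f-g]-\beta\,\mathbb E\sigma$ and $\epsilon=36/k$. As $|\alpha|+|\beta|\le\epsilon/2$, the binned classifier
$$g'=(1-\epsilon)(g+\alpha+\beta\sigma)+\epsilon/2$$
takes values in $[0,1]$.

It has the same integrals against $1$ and $b$ as $(1-\epsilon)f+\epsilon/2$. Both group-conditional densities are affine in $b$, so $g'$ is feasible. Its integrals against $1$ and $\eta$ are within $O(1/k)$ of those of $f$, and therefore so is its risk.

**(b)** Let $n=4k$. Draw $B$ uniformly from $\{-2n,\dots,2n\}$. Independently, draw $N\in\{\pm1,\dots,\pm n\}$ with $\mathbb P(N=t)=1/(Zt^2)$, where the normaliser satisfies $Z<4$. Put $A=B+N$ and $X=(A,B)$. Let $Y$ and $\bar Y$ be conditionally independent, with
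$$\eta=\frac12+\frac A{6n},\qquad\bar\eta=\frac12+\frac B{6n}.$$

A classifier $g$ is perfectly fair exactly when $\mathbb E[Bg]=0$. The classifier $f^*=[\![N>0]\!]$ is independent of $B$, and so is perfectly fair. For any perfectly fair $g$,
$$\mathrm{CS}(g;\tfrac12)-\mathrm{CS}(f^*;\tfrac12)=\frac{\mathbb E[A(f^*-g)]}{6n}=\frac{\mathbb E\big[|N|\,|f^*-g|\big]}{6n}.\tag{8}$$
For distinct $i,j\in\{1,\dots,n\}$, the coefficient of $|f^*-g|(i,j)$ in (8) is
$$\frac1{6n(4n+1)Z|i-j|}\ge\frac1{120n^2|i-j|}.$$
This bound is symmetric in $i$ and $j$. It thus suffices to treat the case where $g(i,j)$ depends on $i$ through one of $k$ symbols.

Consider the $2k$ even values of $i$ in $\{1,\dots,n\}$. Pair each with the next larger such value $i'$ that has the same symbol, if there is one. This gives at least $k$ pairs.

For $i<j<i'$, we have $g(i,j)=g(i',j)$, while $f^*$ differs at these two points. Their joint contribution to (8) is at least $1/(120n^2(i'-i))$. There are $i'-i-1\ge(i'-i)/2$ such $j$, so each pair contributes at least $1/(240n^2)$.

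No point $(i,j)$ is counted twice, because $i$ has at most one partner on each side. Hence (8) is at least $k/(240n^2)=1/(3840k)$. ∎

## B Helper results

**Lemma 7.** *Let $\mathcal K\subseteq\mathbb R^N$ be nonempty and convex. Suppose each of its points has a coordinate that is at most $\gamma$. Then some probability vector $p$ satisfies $\langle p,y\rangle\le\gamma$ for all $y\in\mathcal K$.*

*Proof.* Separate $\mathcal K$ from the open convex set $(\gamma,\infty)^N$ by a nonzero linear functional. The functional is bounded below on the latter set, so its coefficients are nonnegative. Normalise them to sum to one. ∎

**Lemma 8.** *For every smooth $\varphi\in\mathcal C_2$ and $s>0$, there is a tree $T$ with $|T|\le384/s$ such that $\operatorname{Gap}(\varphi,\Pi_T)\le3s/2$ for every probability measure on $[0,1)^2$.*

*Proof.* Let $\nu$ be the measure with density $\varphi_{xx}+\varphi_{yy}\ge0$. By the divergence theorem, an axis-parallel square of side $w$ has $\nu$-mass at most $4w$.

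**Step 1: squares of small mass are nearly flat.** Let $Q$ be an axis-parallel square of side $w$. Choose $(x_0,y_0)\in Q$ so that, integrating across $Q$,
$$w\int\varphi_{xx}(x,y_0)\,dx\le\iint_Q\varphi_{xx},\qquad w\int\varphi_{yy}(x_0,y)\,dy\le\iint_Q\varphi_{yy}.$$
Let $A$ be the tangent plane at $(x_0,y_0)$. Then $\varphi-A$ is the sum of the two one-variable Taylor remainders along these lines and the mixed difference
$$\varphi(x,y)-\varphi(x,y_0)-\varphi(x_0,y)+\varphi(x_0,y_0).$$
The remainders sum to at most $\nu(Q)$. The mixed difference is at most $\iint_Q|\varphi_{xy}|\le\nu(Q)/2$, since the Hessian is positive semidefinite. Thus
$$0\le\varphi-A\le\tfrac32\nu(Q)\quad\text{on }Q.\tag{9}$$

Let $T$ consist of the dyadic subsquares of $[0,1)^2$ with $\nu(Q)>s$. It is a tree, and every cell of $\Pi_T$ has $\nu$-mass at most $s$. By (9), its gap is at most $3s/2$. It remains to bound $|T|$.

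**Step 2: mass grows with scale.** Let $Q\subseteq Q'$ be dyadic squares of sides $w$ and $W$. Let $3Q'$ be the union of $Q'$ and its eight neighbours. We claim that
$$\nu(3Q')\ge\frac W{24w}\,\nu(Q).\tag{10}$$

Let $z$ be the centre of $Q$. Let $\psi\ge0$ be $\varphi$ minus its tangent plane at $z$, and let $M(r)=\max_{\|u\|_\infty\le r}\psi(z+u)$. By convexity, $M(r)/r$ is nondecreasing.

Moving a distance $w/2$ outward from $\partial Q$ shows that the outward normal derivative of $\psi$ is at most $2M(w)/w$. The divergence theorem then gives $\nu(Q)\le8M(w)$.

Next, apply (9) to the square of side $2W$ centred at $z$. For $\|u\|_\infty\le W$, this gives
$$\psi(z+u)\le\varphi(z+u)+\varphi(z-u)-2\varphi(z)\le3\nu(3Q').$$
Hence $\nu(Q)\le8(w/W)M(W)\le24(w/W)\nu(3Q')$, proving (10).

**Step 3: counting.** For an integer $R\ge1$, let $N_R(s)$ count the dyadic squares in $[-R,R)^2$ that have side at most 1 and $\nu$-mass greater than $s$. This number is finite, and is zero for $s\ge4$.

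The minimal counted squares are disjoint, so there are at most $8R/s$ of them. At most $96R/s$ counted squares therefore lie fewer than 12 generations above a minimal one.

Every other counted square $Q'$ has $\nu(3Q')>2^{12}s/24>162s$, by (10). One of the nine squares forming $3Q'$ then has mass greater than $18s$. Each square serves in this way for at most nine choices of $Q'$. Thus
$$N_R(s)\le96R/s+9N_{R+1}(18s).$$
Iterating gives
$$|T|\le N_1(s)\le\frac{96}s\sum_{i\ge0}(i+1)2^{-i}=\frac{384}s.\qquad∎$$

The next lemma uses the following theorem of Bronshtein (1976). For $0<r\le\sqrt d$, the functions $\varphi\in\mathcal C_d$ with $\varphi(0)=0$ admit an $r$-net, in the uniform norm on $[0,1]^d$, of size at most $\exp(C_dr^{-d/2})$.

**Lemma 9.** *Let $d\ge3$, and let $\Pi$ be a partition of $[0,1]^d$ into $n\ge16$ cells of positive $\mu$-mass. One can merge $\lfloor n/8\rfloor$ disjoint pairs of cells so that the gap increases by at most $C_dn^{-2/d}$, simultaneously for all $\varphi\in\mathcal C_d$.*

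*Proof.* Write $m_i$ and $z_i$ for the masses and barycentres of the cells. At least $n/2$ cells are *light*, meaning that $m_i\le2/n$. For a pair $e=\{i,j\}$ of light cells, let $\theta=m_i/(m_i+m_j)$ and
$$G_e(\varphi)=\theta\varphi(z_i)+(1-\theta)\varphi(z_j)-\varphi(\theta z_i+(1-\theta)z_j).$$
Merging this pair increases the gap by $(m_i+m_j)G_e(\varphi)\le4G_e(\varphi)/n$. We have $0\le G_e\le\sqrt d$ on $\mathcal C_d$. For any two functions on the cube, $|G_e(\varphi)-G_e(\psi)|\le2\|\varphi-\psi\|_\infty$. Adding a constant does not change $G_e$, so we may assume $\varphi(0)=0$.

**Step 1: drawing pairs.** Fix $\varphi\in\mathcal C_d$, and let $g_i$ be a subgradient at $z_i$. The subgradient inequalities at $z_i$ and $z_j$ give
$$G_e(\varphi)\le\theta(1-\theta)\langle z_i-z_j,g_i-g_j\rangle\le\tfrac1{16}\|(z_i+g_i)-(z_j+g_j)\|_2^2.$$
The points $z_i+g_i$ lie in $[-1,2]^d$. By a volume argument, any collection of at least $n/4$ light cells contains a pair with $G_e(\varphi)\le\gamma:=C_dn^{-2/d}$.

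By Lemma 7, each such collection carries a distribution on pairs with $\mathbb EG_e(\varphi)\le\gamma$ for *all* $\varphi\in\mathcal C_d$. Draw $N=\lfloor n/8\rfloor$ pairs in turn, each from this distribution for the light cells not yet used. At least $n/4$ light cells always remain.

Write $G_t$ for the functional of the $t$-th pair, and $\mathbb P_t,\mathbb E_t$ for conditioning on the earlier draws. Then $\mathbb E_tG_t(\varphi)\le\gamma$.

**Step 2: counting large gaps.** Consider the levels $a=2^j\gamma$ with $j\ge0$ and $a\le\sqrt d$. For each level, take an $(a/8)$-net $\mathcal N_a$ from Bronshtein's theorem.

For $\psi\in\mathcal N_a$, let $\xi_t=[\![G_t(\psi)>a/2]\!]$. Since $\mathbb E_te^{\xi_t}\le e^{2\mathbb E_t\xi_t}$, we have $\mathbb E\exp\sum_t(\xi_t-2\mathbb E_t\xi_t)\le1$. By Markov's inequality, the bound
$$\sum_t\xi_t\le2\sum_t\mathbb E_t\xi_t+\log|\mathcal N_a|+\sqrt d/a$$
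fails with probability at most $e^{-\sqrt d/a}/|\mathcal N_a|$. Summing over all $a$ and $\psi$ gives at most $e^{-1}+e^{-2}+e^{-4}+\dots<1$. Fix an outcome for which none of these bounds fails.

Given $\varphi$, choose $\psi\in\mathcal N_a$ within $a/8$ of it. For every pair $e$,
$$G_e(\varphi)>a\ \Longrightarrow\ G_e(\psi)>a/2\ \Longrightarrow\ G_e(\varphi)>a/4.$$
Therefore
$$\#\{t:G_t(\varphi)>a\}\le2\sum_t\mathbb P_t\big(G_t(\varphi)>a/4\big)+C_da^{-d/2}.\tag{11}$$

**Step 3: summing over levels.** For $x\in[0,\sqrt d]$,
$$x\le\gamma+\sum_aa\,[\![x>a]\!],\qquad\sum_aa\,[\![x>a/4]\!]\le8x.$$
Multiplying (11) by $a$ and summing over the levels yields
$$\sum_tG_t(\varphi)\le N\gamma+16\sum_t\mathbb E_tG_t(\varphi)+C_d\sum_aa^{1-d/2}\le17N\gamma+C_d\gamma^{1-d/2}.$$
The last step sums a geometric series, which converges because $d\ge3$. Since $\gamma^{-d/2}\le C_dn$, the right side is at most $C_dn\gamma$. The gap thus increases by at most $(4/n)\,C_dn\gamma\le C_dn^{-2/d}$. ∎

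**Lemma 10.** *Let $J$ be a random variable with at most $k$ values. For a bounded random variable $s$, put $L(s)=\mathbb E[s_+]-\mathbb E\big[(\mathbb E[s\mid J])_+\big]$.*

*(a) If $g\in[0,1]$ is a function of $J$, then $\mathbb E\big[s\,([\![s>0]\!]-g)\big]\ge L(s)$.*

*(b) Let $t\in\mathbb R^d$ be a bounded random vector, and let $O$ be an event of positive probability. Suppose that, given $O$, $t$ lies in a product of compact intervals $I_i$ and has density at most $\Lambda$. Then*
$$\sum_i\int_{I_i}L(t_i-u)\,du\ge\frac{\mathbb P(O)}{16}\,(2\Lambda k)^{-2/d}.$$

*Proof.* Part (a) follows from $\mathbb E[sg]=\mathbb E\big[\mathbb E[s\mid J]\,g\big]\le\mathbb E\big[(\mathbb E[s\mid J])_+\big]$.

For part (b), observe that
$$L(s)=\sum_j\min\big(\mathbb E[s_+;J=j],\ \mathbb E[s_-;J=j]\big).$$
Restricting both expectations to $O$ can only decrease them. So $L(s)\ge\mathbb P(O)L_O(s)$, where the subscript denotes conditioning on $O$.

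For $x\in I_i$, we have $\int_{I_i}(x-u)_+\,du=(x-\min I_i)^2/2$. Consequently,
$$\sum_i\int_{I_i}L_O(t_i-u)\,du=\tfrac12\,\mathbb E_O\big\|t-\mathbb E_O[t\mid J]\big\|_2^2.$$

The conditional mean takes at most $k$ values. The cubes of half-side $r=\frac12(2\Lambda k)^{-1/d}$ around these values have total conditional probability at most $1/2$. The last expectation is therefore at least $r^2/2$, which gives the claim. ∎
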